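# Graph Dirichlet Energy Orients Unimodal Mechanisms at Every Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The GDECI rule of Daniušis orients a cause–effect pair by comparing two graph Dirichlet energies of ranks. It is known to be consistent for non-injective mechanisms when the noise and the bandwidth lie below unspecified thresholds. We determine which bandwidths can be guaranteed, in terms of the number $K$ of monotone pieces of the mechanism and the error $\gamma$ of predicting the rank of the cause from the noiseless effect. For $K=2$, no bandwidth restriction is needed: below a noise level that depends only on $\gamma$, the rule is correct at all bandwidths at once. Without noise it never prefers the wrong direction, at any sample size. For general $K$, bandwidths up to about $\gamma/K$ work at small noise, and this is optimal within an absolute factor for every $K\ge3$. For $K=1$, where non-injectivity fails, the rule is still correct at any given bandwidth for smooth mechanisms of a bounded cause with positive density and small Gaussian noise. In all three cases the error probability decays exponentially, simultaneously over the admissible bandwidths.

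## 1 Introduction

Two dependent variables $X$ and $Y$ are observed, and one of them causes the other. Their joint law reveals which one only under assumptions on how the effect is produced [2]. It is therefore important to know for which mechanisms a given decision rule is right.

One line of work restricts the way noise enters, as in additive [3] and post-nonlinear [4] models. The resulting methods fit a model in each direction and examine the residuals. A recent example, with a guarantee for piecewise monotone mechanisms, is [5].

Another line compares prediction errors. RECI [6] does so for invertible mechanisms with small noise, under an independence postulate. Wang and Zhou [7] use the fact that a non-invertible mechanism loses information about its input. On the rank scale, prediction errors correspond to Sungur's directional dependence [8]. Zeng et al. [9, Theorem 3] show that this quantity favours the causal direction for non-injective mechanisms with small additive noise.

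Graph Dirichlet Energy Causal Inference (GDECI) [1] replaces regression by a kernel-weighted energy with bandwidth $\sigma$. The main theorem of [1] concerns $Y=h(f(X)+\tau N)$ with non-injective $f$. It gives $\tau_0,\beta_0>0$ such that the rule is consistent for each fixed $\tau<\tau_0$ and $\sigma<\beta_0$. Both thresholds depend on the unknown distribution and are not quantified, whereas the implemented bandwidth tends to a positive constant. The proofs in [1] and [9] rest on the zero-bandwidth comparison, so they do not certify any prescribed bandwidth.

We strengthen that theorem as follows.

- **Every bandwidth for unimodal mechanisms.** If $f$ has one turning point, then $\beta_0=\infty$. The proof rests on an exact inequality between a unimodal permutation and its inverse.
- **Sharp thresholds in general.** For every non-injective $f$, we replace the unspecified noise threshold by an explicit condition, allow non-additive noise, and prove finite-sample bounds. For $K$ monotone pieces we find the optimal order of $\beta_0$. Two turning points already force a bandwidth restriction.
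- **Monotone mechanisms.** A fourth-order expansion in $\tau$ shows that, for Gaussian noise, non-injectivity can be replaced by regularity of a bounded cause.

Section 2 recalls the criterion and Section 3 states the results. Section 4 discusses limitations and Section 5 concludes. The proofs are in Appendices A–E.

## 2 Method

Suppose $X$ and $Y$ have continuous distributions, and put $U=F_X(X)$ and $V=F_Y(Y)$. For an i.i.d. sample of size $n$, let $u_i,v_i$ be the ranks of $X_i,Y_i$ divided by $n+1$. With $k_\sigma(z)=e^{-z^2/(2\sigma^2)}$, the forward energy is

$$E_n(U\to V)=\tfrac12\sum_{i,j}k_\sigma(u_i-u_j)(v_i-v_j)^2,$$

and $E_n(V\to U)$ is defined symmetrically. The scores of [1] divide both energies by the same number. Hence GDECI selects $X\to Y$ exactly when

$$\Gamma_{n,\sigma}:=n^{-2}\big(E_n(V\to U)-E_n(U\to V)\big)>0.$$

**Population form.** Primes denote independent copies. Put

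$$\Gamma_\sigma=\tfrac12\,\mathbb E\big[k_\sigma(V-V')(U-U')^2-k_\sigma(U-U')(V-V')^2\big].$$

Let $r,\nu_r$ be the conditional mean and variance of $V$ given $U$, and $s,\nu_s$ those of $U$ given $V$. Write $E_r=\int_0^1\nu_r$, $E_s=\int_0^1\nu_s$, $d_\sigma(u)=\int_0^1k_\sigma(u-t)\,dt$, $\mu_\sigma=\int_0^1d_\sigma$, and

$$\mathcal D_\sigma[g]=\int_0^1k_\sigma(z)\,\omega_g(z)\,dz,\qquad \omega_g(z)=\int_0^{1-z}\big(g(t+z)-g(t)\big)^2dt .$$

By [1, Proposition 1 and its proof], $\Gamma_{n,\sigma}\to\Gamma_\sigma$ almost surely, and

$$\Gamma_\sigma=\int_0^1d_\sigma(\nu_s-\nu_r)+\mathcal D_\sigma[s]-\mathcal D_\sigma[r],\qquad \lim_{\sigma\downarrow0}\Gamma_\sigma/\mu_\sigma=E_s-E_r. \tag{1}$$

In the notation of [1], $\Gamma_\sigma/\mu_\sigma=Q_\sigma(V\to U)-Q_\sigma(U\to V)$. Strictly monotone transformations of either variable leave $\Gamma_{n,\sigma}$ and $\Gamma_\sigma$ unchanged.

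**Bandwidth.** For an interval $\Sigma\subseteq(0,\infty)$, let

$$e_n(\Sigma)=P(\Gamma_{n,\sigma}\le0\text{ for some }\sigma\in\Sigma).$$

We call GDECI *correct on $\Sigma$* if $\Gamma_\sigma>0$ throughout $\Sigma$ and $e_n(\Sigma)$ decays exponentially in $n$. By the Borel–Cantelli lemma, this gives almost sure consistency for every sequence of bandwidths in $\Sigma$, including data-dependent ones.

## 3 Theoretical analysis

Consider the model

$$Y=H(T,N),\qquad T=f(X), \tag{2}$$

where $f,H$ are Borel, $N$ is independent of $X$, and $X,T,Y$ have continuous distributions. Define

$$V_0=F_T(T),\qquad \gamma=\mathbb E\operatorname{Var}(U\mid T),\qquad \varepsilon=\mathbb E|V-V_0|.$$

Thus $\varepsilon$ is the noise level on the rank scale. Since $V$ is a function of $(T,N)$ and $V_0$ is almost surely a function of $U$, we have, as in [1],

$$E_s\ge\mathbb E\operatorname{Var}(U\mid T,N)=\gamma,\qquad E_r\le\mathbb E(V-V_0)^2\le\varepsilon. \tag{3}$$

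Call $f$ *non-injective* if no Borel set of full $P_X$-measure exists on which it is injective. In that case $\gamma>0$ [1, Theorem 1]. Say that $f$ has *$K$ pieces* if it is monotone, in alternating directions, on $K$ consecutive closed intervals covering $\mathbb R$. Continuity is not required. A function with two pieces is *unimodal*.

**Theorem 1 (Non-injective mechanisms).** *In model (2), let $f$ be non-injective.*

*(i) Suppose $\rho:=E_s-E_r>0$, which holds whenever $\mathbb E(V-V_0)^2<\gamma$. Then GDECI is correct on $(0,\beta_0]$ for some $\beta_0>0$. If $f$ has $K$ pieces and $H$ is nondecreasing in its first argument, one may take $\beta_0=\rho/K$, and*

$$e_n\big((0,\rho/K]\big)\le3n\,e^{-n\rho^2/3200}\qquad\text{for } n\ge50K/\rho .$$

*(ii) If $f$ is unimodal and $\varepsilon\le10^{-5}\gamma^4$, then GDECI is correct on $(0,\infty)$. Moreover, $e_n((0,\infty))\le Cn\,e^{-cn\gamma^8}$ for absolute constants $C,c>0$.*

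In the model $Y=h(f(X)+\tau N)$ of [1], with $h$ continuous and strictly increasing, $\mathbb E(V-V_0)^2\to0$ as $\tau\downarrow0$ [1, proof of Theorem 1]. Hence (i) contains the consistency theorem of [1], and (ii) removes its bandwidth restriction for unimodal $f$.

The sufficient condition in (i) says that the Spearman correlation of $f(X)$ and $Y$ exceeds $1-6\gamma$. The condition $\rho>0$ is necessary up to the case of equality: by (1), $\rho<0$ gives the wrong direction at all small bandwidths.

Behind (ii) is a deterministic fact.

**Proposition 1 (Noiseless unimodal samples).** *Let $Y=f(X)$, where $f$ is unimodal with turning point $x_0$. Take any sample with $Y_1<\dots<Y_n$ and $X_i\ne x_0$, and put $w_i=\operatorname{sign}(X_i-x_0)$. Then $\Gamma_{n,\sigma}\ge0$ for every $\sigma>0$. Equality holds if and only if $w_2,\dots,w_n$ changes sign at most once.*

The next result shows that the threshold $\rho/K$ cannot be improved beyond an absolute factor, and that (ii) does not extend to three pieces.

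**Proposition 2 (Sharpness).** *For every $K\ge3$ and $0<\gamma\le10^{-5}$ there is a non-injective $f$ with $K$ pieces which, for uniform $X$, has this value of $\gamma$ and the following properties when $Y=f(X)$.*

*(i) $\Gamma_\sigma<0$ whenever $130\gamma/K\le\sigma\le1/(400K)$.*

*(ii) For any fixed $K$ and $\sigma>0$, $\Gamma_\sigma<0$ once $\gamma$ is small enough.*

*Each of these inequalities persists in model (2) for all sufficiently small $\varepsilon$.*

It remains to treat $K=1$. For a symmetric noise variable $N$, put

$$m_4=\mathbb EN^4,\qquad L(y)=\mathbb E(N-y)_+,\qquad I_N=\int_0^\infty\mathbb E\big[(N+L(x+N))^3-N^3\big]dx .$$

Also let $c_\sigma(u)=\frac13\int_0^1(t-u)^3k_\sigma(t-u)\,dt$.

**Theorem 2 (Monotone mechanisms).** *Let $Y=h(f(X)+\tau N)$, with $h$ strictly increasing and $f$ strictly monotone on the support of $X$. Suppose $T=f(X)$ is supported on $[a_0,a_1]$, with distribution function $F$ and density $p\in C^1([a_0,a_1])$. Let $N$ be independent of $X$ and symmetric, with $\mathbb EN^2=1$ and $\mathbb E|N|^5<\infty$. For each $\beta>0$, uniformly in $\sigma\ge\beta$,*

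$$\lim_{\tau\downarrow0}\frac{\sigma^4\Gamma_\sigma}{\tau^4}=\Big(I_N-\frac{m_4}2\Big)c_\sigma(0)\big(p(a_0)^4+p(a_1)^4\big)+\frac{3-m_4}2\int_{a_0}^{a_1}c_\sigma(F)\,p^3p'. \tag{4}$$

*If $N$ is Gaussian and $p(a_0)+p(a_1)>0$, there is $\tau_0>0$ such that GDECI is correct on $[\beta,\infty)$ for all $0<\tau<\tau_0$.*

The monotone result [1, Proposition 2], which concerns bounded noise, assumes $E_r\le E_s$ in order to conclude that the decision is correct. Theorem 2 needs no such hypothesis, and it covers linear $f$. Some condition on the noise law is unavoidable, as the remark ending Appendix E shows.

Together, the two theorems cover generic smooth mechanisms under Gaussian noise. Let $X$ have a positive $C^1$ density on a compact interval, and let $f\in C^2$ have only nondegenerate interior critical points. Then $f$ is non-injective or Theorem 2 applies. So each sufficiently small bandwidth gives the causal direction once $\tau$ is small. With at most one critical point, this holds for each bandwidth.

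**Relation to earlier techniques.** Appendix B writes the energy as a weighted sum of lagged rank differences, of the kind used by Chatterjee [10] and Lin and Han [11]. Laurent and Seminaroti [12] also reduce a permutation inequality to elementary Toeplitz kernels. They compare a permutation with the identity, whereas we compare it with its inverse. In Appendix E we subtract an antiderivative to exploit equal marginals, a device used by Röllin [14] in Stein's method.

## 4 Limitations

The constants and the powers of $\gamma$ in Theorem 1(ii) are not optimized, and the certified noise level is far below that of typical data. In Theorem 2, $\tau_0$ depends on $\beta$, so bandwidths comparable to $\tau$ are not covered. The gap there is of order $\tau^4$ and comes from the endpoints of the support, so very large samples may be needed to detect it. All results assume that there is no confounding. We report no experiments.

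## 5 Conclusion

The number of turning points governs which bandwidths are safe for GDECI at small noise. With none, and under the regularity conditions of Theorem 2, the noise law matters and Gaussian noise gives the right answer. With one, all bandwidths are safe. With two or more, the guaranteed range has order $\gamma/K$. The optimal noise tolerance in the unimodal case remains open.

## 6 AI Use Statement

This paper, including its proofs, was produced by Claude, an AI system.

# Supplementary Materials

## A Truncated kernels and stability

We use two concentration inequalities. First, suppose a function of $n$ independent variables changes by at most $c$ when one of them changes. Then it exceeds its mean by $nx$ with probability at most $e^{-2nx^2/c^2}$, and likewise for the lower tail [15]. Second, an empirical distribution function is uniformly within $x$ of the true one except with probability $2e^{-2nx^2}$ [16]. Thus, except with probability $4e^{-2nx^2}$,

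$$|u_i-U_i|,\ |v_i-V_i|\le x+1/n\quad\text{for all }i. \tag{5}$$

For $b>0$ let $\alpha_b(z)=(b^2-z^2)_+$, $\lambda_b(z)=(z^2-b^2)_+$ and

$$\Omega_b(x,y)=\alpha_b(y)\lambda_b(x)-\alpha_b(x)\lambda_b(y).$$

This function is homogeneous of degree four in $(b,x,y)$. Define

$$G(b)=\tfrac12\mathbb E\,\Omega_b(U-U',V-V'),\qquad G_n(b)=\frac1{2n^2}\sum_{i,j}\Omega_b(u_i-u_j,v_i-v_j).$$

**Lemma 1.** *Let $\pi_\sigma(b)=b\,k_\sigma(b)/(2\sigma^4)$.*

*(a) $\Gamma_\sigma=\int_0^1G\,\pi_\sigma$ and $\Gamma_{n,\sigma}=\int_0^1G_n\pi_\sigma$.*

*(b) Replacing $V$ by another uniform variable $\tilde V$ changes $G(b)$ by at most $2b\,\mathbb E|V-\tilde V|$.*

*(c) For $0<x\le1$, $P\big(\sup_{0<b\le1}|G_n(b)-G(b)|/b>13x\big)\le(2n+4)e^{-nx^2/2}$.*

*Proof.* (a) Integration gives $k_\sigma(z)=\int_0^\infty\alpha_b(z)\pi_\sigma(b)\,db$. Since $z^2=b^2+\lambda_b(z)-\alpha_b(z)$,

$$\alpha_b(y)x^2-\alpha_b(x)y^2=b^2\big(\alpha_b(y)-\alpha_b(x)\big)+\Omega_b(x,y).$$

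The first term on the right averages to zero, because the two marginals agree both in the population and for ranks. Finally, $G$ and $G_n$ vanish for $b\ge1$.

(b) Let $|x|,|y|,b\le1$. For fixed $x$, at most one of $\alpha_b(x)\le b^2$ and $\lambda_b(x)\le1$ is nonzero. Hence $\Omega_b$ is $2b$-Lipschitz in $y$, and likewise in $x$. The claim follows.

(c) The bound is trivial if $nx<1$, so assume $nx\ge1$. Let $G_n^*$ be $G_n$ computed from $(U_i,V_i)$. Under (5), $|G_n-G_n^*|\le4b(x+1/n)$.

We have $|\Omega_b|\le b^2$ and $|\partial_b\Omega_b|\le2b$, so $\Omega_b/b$ is bounded by $1$ and is $3$-Lipschitz in $b$. Also $\mathbb EG_n^*=(1-1/n)G$, and one observation changes $nG_n^*(b)/b$ by at most $2$. Therefore, except with probability $2ne^{-nx^2/2}$, the quantity $G_n^*(b)/b$ is within $x$ of its mean at all $b\in\{1/n,\dots,1\}$. On these events the supremum is at most $5x+8/n\le13x$. ∎

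## B Small bandwidths

**Lemma 2.** *Let $(U,V)$ have uniform marginals, and let $g:(0,1)\to[0,1]$ have total variation at most $K$, where $K\ge1$. Suppose $\varrho:=E_s-E_r-\|r-g\|_1>0$. Then GDECI is correct on $(0,\varrho/K]$, and $e_n((0,\varrho/K])\le3ne^{-n\varrho^2/3200}$ for $n\ge50K/\varrho$.*

*Proof.* *Step 1: lags.* Let $[i]$ be the observation with $U$-rank $i$, and put

$$S_j^{\to}=\sum_{i=1}^{n-j}\big(v_{[i+j]}-v_{[i]}\big)^2.$$

Define $S_j^{\leftarrow}$ by exchanging the variables. With $\kappa_j=k_\sigma(j/(n+1))$,

$$n^2\Gamma_{n,\sigma}=\sum_{j=1}^{n-1}\kappa_j\,(S_j^\leftarrow-S_j^\to).$$

Set $x=\varrho/40$. Under (5), replacing ranks by $U_i,V_i$ changes each $S_j$ by at most $4nx+4$. Denote the modified sums by $\tilde S_j$.

*Step 2: all lags at once.* Given all the $U_i$, the $V_i$ are independent, and

$$\mathbb E\big[(V_i-V_l)^2\mid U_1,\dots,U_n\big]=\nu_r(U_i)+\nu_r(U_l)+\big(r(U_i)-r(U_l)\big)^2\qquad(i\ne l).$$

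Bound the last square by its absolute value, and note that $\sum_i|g(U_{[i+j]})-g(U_{[i]})|\le jK$. This gives

$$\mathbb E[\tilde S_j^\to\mid U_1,\dots,U_n]\le2\sum_i\nu_r(U_i)+2\sum_i|r-g|(U_i)+jK.$$

In the reverse direction, drop the square and use $\nu_s\le1/4$ to get

$$\mathbb E[\tilde S_j^\leftarrow\mid V_1,\dots,V_n]\ge2\sum_i\nu_s(V_i)-j/2.$$

Each observation enters at most two terms of $\tilde S_j$. Apply the one-sided bounded-differences inequality, with deviation $nx$, conditionally to each of these $2(n-1)$ sums. Apply it also to the three i.i.d. sums in the last two displays. Together with (5), the total failure probability is at most $(2n+5)e^{-nx^2/2}\le3ne^{-n\varrho^2/3200}$. Outside this event, for every $j$,

$$S_j^\leftarrow-S_j^\to\ge2n\varrho-16nx-8-(K+\tfrac12)j\ge1.6n\varrho-8-1.5Kj. \tag{6}$$

*Step 3: averaging.* Put $a=(n+1)\sigma$ and $J=\lceil a|Z|\rceil$, with $Z$ standard normal. The ratio $P(J=j)/\kappa_j$ is proportional to $\int_0^1e^{(2jz-z^2)/(2a^2)}dz$, which increases in $j$. So $J$ stochastically dominates the law proportional to $\kappa_j$ on $\{1,\dots,n-1\}$, and

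$$\frac{\sum_jj\kappa_j}{\sum_j\kappa_j}\le\mathbb EJ\le1+0.8(n+1)\sigma.$$

For every $\sigma\le\varrho/K$, the weighted average of (6) is therefore at least $0.4n\varrho-10K\ge0.2n\varrho$. Thus

$$\Gamma_{n,\sigma}\ge0.2\varrho\,n^{-1}\sum_j\kappa_j>0.$$

Letting $n\to\infty$ gives $\Gamma_\sigma\ge0.2\varrho\int_0^1k_\sigma>0$. ∎

*Proof of Theorem 1(i).* By (3), $\rho\ge\gamma-\mathbb E(V-V_0)^2$. For general $f$, apply Lemma 2 to a $[0,1]$-valued step function $g$ with $\|r-g\|_1<\rho$.

Under the additional hypotheses, $\psi(t)=\mathbb EF_Y(H(t,N))$ is nondecreasing with values in $[0,1]$. Since $X=F_X^{-1}(U)$ almost surely, $r=\psi\circ f\circ F_X^{-1}$, which has total variation at most $K$. Take $g=r$. ∎

## C Unimodal mechanisms

Negating $T$ and $Y$ if necessary, assume that $f$ is nonincreasing up to $x_0$ and nondecreasing afterwards. The *side* of an observation is the sign of $X-x_0$. The structure we use is

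$$\text{if }T'<T,\text{ then }X-X'\text{ has the sign of }X-x_0. \tag{7}$$

Label a sample so that $T_1<\dots<T_n$. Let $R_i\in\{1,\dots,n\}$ be the rank of $X_i$, and $w_i$ its side.

**Lemma 3 (Rearrangement).** *For $b>0$ and $j<t$, let $y_{jt}=\#\{i<j:\ t-i\le b,\ w_i=w_t\}$. Then for every $t$,*

$$\sum_{i<t}\Omega_b(R_t-R_i,\,t-i)\ \ge\sum_{j<t:\ w_j\ne w_t}y_{jt}^2\,\lambda_b(j).$$

*Proof.* By (7), each observation lies to the left or to the right of all its predecessors, according to its side. Hence $\{R_1,\dots,R_t\}$ consists of consecutive integers for every $t$. The distances $x_i=|R_t-R_i|$, $i<t$, are therefore a permutation of $1,\dots,t-1$. The left side of the claim equals $A-B$, where

$$A=\sum_{i<t}\alpha_b(t-i)\lambda_b(x_i),\qquad B=\sum_{i<t}\alpha_b(x_i)\lambda_b(t-i).$$

If $b\ge t-1$, both sides vanish. Otherwise call $i<t$ *recent* if $t-i\le b$, and *old* if not. Let $a$ be the number of recent indices on side $w_t$, and let $j_1>\dots>j_m$ be the recent indices on the other side. Then $a+m=\lfloor b\rfloor$.

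Moving away from $R_t$, we meet first the $a$ recent points of the same side, then all old points, and finally $j_m,\dots,j_1$.

Only old indices contribute to $B$. Their distances $x_i$ are $a+1,a+2,\dots$ in some order, and their lags $t-i$ are $t-1,t-2,\dots$. Both $\alpha_b(a+l)$ and $\lambda_b(t-l)$ are nonincreasing in $l$. A sum of products is largest when the factors are similarly ordered [13], and $\alpha_b(a+l)=0$ for $l>m$. Hence

$$B\le\sum_{l=1}^m\alpha_b(a+l)\lambda_b(t-l).$$

For $A$, the order described above gives $x_{j_l}=t-l$. Counting the indices in $[j_l,t)$ by side gives $t-j_l=a+l-y_l$, where $y_l=y_{j_lt}\le a$. Hence

$$A\ge\sum_{l=1}^m\alpha_b(a+l-y_l)\lambda_b(t-l).$$

Since $a+l\le b$,

$$\alpha_b(a+l-y_l)-\alpha_b(a+l)=(a+l)^2-(a+l-y_l)^2\ge y_l^2.$$

Also $t-l\ge j_l$, so $A-B\ge\sum_ly_l^2\lambda_b(j_l)$. This is the claim, because $y_{jt}=0$ for old $j$. ∎

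*Proof of Proposition 1.* Sum Lemma 3 over $t$. By homogeneity, the left side is $n^2(n+1)^4G_n(b/(n+1))$. So $G_n\ge0$, and $\Gamma_{n,\sigma}\ge0$ by Lemma 1(a).

If $w_2,\dots,w_n$ changes sign at least twice, there are $2\le i<j$ and $t=j+1$ with $w_i=w_t\ne w_j$. For $j-1<b<j$ we have $y_{jt}\ge1$ and $\lambda_b(j)>0$. Hence $\Gamma_{n,\sigma}>0$.

Otherwise, after reflecting $X$ if necessary, there is $q$ with $R_i=q+1-i$ for $i\le q$ and $R_i=i$ for $i>q$. This permutation is its own inverse, so the two energies agree. ∎

Let $G_0$ denote $G$ for the noiseless pair $(U,V_0)$. Put $\theta(v)=P(X>x_0\mid V_0=v)$ and $\bar\theta=1-\theta$.

**Lemma 4 (Population margin).** *For $b<v<t<1$, let $y_+$ and $y_-$ be the integrals of $\theta$ and $\bar\theta$ over $[t-b,v]$, taken to be zero if $t-b>v$. Then*

$$G_0(b)\ge\iint_{b<v<t<1}\big[\bar\theta(v)\theta(t)y_+^2+\theta(v)\bar\theta(t)y_-^2\big](v^2-b^2)\,dv\,dt\ \ge0. \tag{8}$$

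*Moreover, $G_0(b)\ge\gamma^2b^3/60$ for $0<b\le b_0:=\gamma^{1/3}/2$.*

*Proof.* Apply Lemma 3 with $(n+1)b$ in place of $b$, sum over $t$, and divide by $n^2(n+1)^4$. The left side tends to $G_0(b)$ almost surely, by Lemma 1(c).

On the right, apply the Glivenko–Cantelli theorem to $V_0$ and to its restrictions to the two sides. Uniformly over the contributing pairs, $j/(n+1)$ is within $o(1)$ of $V_{0,j}$, and $y_{jt}/(n+1)$ is within $o(1)$ of $y_{w_t}$ evaluated at $(V_{0,j},V_{0,t})$. The strong law for bounded U-statistics gives (8).

By (7), $X'<X$ holds exactly when either $T'<T$ and $X>x_0$, or $T'>T$ and $X'<x_0$, up to a null event. Taking probabilities given $X$,

$$U=V_0\,\mathbf 1\{X>x_0\}+\int_{V_0}^1\bar\theta .$$

So $\nu(v):=\operatorname{Var}(U\mid V_0=v)=v^2\theta(v)\bar\theta(v)$, and $\int_0^1\nu=\gamma$. Put $a=\gamma^{1/3}$. Since $\nu(v)\le v^2/4$, we have $\int_a^1\nu\ge11\gamma/12$.

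Let $b\le a/2$, and split $[a,1]$ into at most $2/b$ intervals $I$ of length at most $b/2$. For $v<t$ in the same interval:

- $y_++y_-=b-(t-v)\ge b/2$, so $y_+^2+y_-^2\ge b^2/8$;
- both coefficients in the bracket of (8) are at least $\theta(v)\bar\theta(v)\theta(t)\bar\theta(t)$;
- $v^2-b^2\ge\frac34v^2t^2$.

The integrand is thus at least $\frac3{32}b^2\nu(v)\nu(t)$. By the Cauchy–Schwarz inequality,

$$G_0(b)\ge\frac{3b^2}{64}\sum_I\Big(\int_I\nu\Big)^2\ge\frac{3b^3}{128}\Big(\frac{11\gamma}{12}\Big)^2\ge\frac{\gamma^2b^3}{60}.\qquad∎$$

*Proof of Theorem 1(ii).* *Step 1: $\sigma\le\gamma/4$.* The function $g=F_T\circ f\circ F_X^{-1}$ has total variation at most $2$, and $g(U)=V_0$. Jensen's inequality gives $\|r-g\|_1\le\varepsilon$. By (3), Lemma 2 applies with $\varrho\ge\gamma-2\varepsilon\ge\gamma/2$. So GDECI is correct on $(0,\gamma/4]$, with error probability at most $3ne^{-n\gamma^2/12800}$ for $n\ge200/\gamma$.

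*Step 2: $\sigma\ge\gamma/4$.* Lemma 4 and $k_\sigma(b)\ge e^{-1/2}$ for $b\le\sigma$ give

$$\int_0^1G_0(b)\,b\,k_\sigma(b)\,db\ge\frac{\gamma^2\min(\sigma,b_0)^5}{500},\qquad\text{while}\qquad\int_0^1b^2k_\sigma(b)\,db\le\min(1,2\sigma^3).$$

The ratio of these integrals is at least $\gamma^2\sigma^2/1000$ if $\sigma\le b_0$, and at least $\gamma^{11/3}/16000$ otherwise. In both cases,

$$\int_0^1G_0\,\pi_\sigma\ge\frac{\gamma^4}{16000}\int_0^1b\,\pi_\sigma(b)\,db. \tag{9}$$

By Lemma 1(b), $|G(b)-G_0(b)|\le2\varepsilon b$. Take $x=10^{-6}\gamma^4$ in Lemma 1(c). Except with probability $(2n+4)e^{-nx^2/2}$, we also have $|G_n(b)-G_0(b)|\le(2\varepsilon+13x)b$ for all $b\le1$.

Since $2\varepsilon+13x<\gamma^4/16000$, Lemma 1(a) and (9) give $\Gamma_\sigma>0$ for all $\sigma\ge\gamma/4$. Outside the exceptional event they also give $\Gamma_{n,\sigma}>0$ for all these $\sigma$.

Add the two failure probabilities. For $n<200/\gamma$ the asserted bound is trivial when $C$ is large. ∎

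## D Sharpness

*Proof of Proposition 2.* *Step 1: construction.* Let $X$ be uniform on $[0,1]$. Put $\eta=(12\gamma)^{1/3}\le1/10$ and $\ell=(1-\eta)/K$. Call $i\in\{1,\dots,K\}$ *rising* if $K-i$ is odd, and *falling* otherwise.

Tile $[0,1-\eta]$ by intervals $J_1,\dots,J_K$ of length $\ell$. For $i\ge2$, the interval $J_i$ lies directly above $J_1\cup\dots\cup J_{i-1}$ if $i$ is rising, and directly below it otherwise.

As its argument runs through $[0,1]$, the function $f=f_\eta$ traverses $J_1,\dots,J_K$ in turn at unit speed. It moves upwards for rising $i$ and downwards for falling $i$. Between $J_{K-1}$ and $J_K$ it climbs from $1-\eta$ to $1$ and returns, at speed $2$. Take $f$ left-continuous, and extend it by its endpoint values outside $[0,1]$.

Each jump has the direction of the motion that follows it, so $f$ has $K$ pieces. It preserves Lebesgue measure, so $V_0=f(U)$. A value $1-z$ with $0<z<\eta$ has two equally likely preimages at distance $z$, and almost every other value has one. Hence $\mathbb E\operatorname{Var}(U\mid T)=\int_0^\eta z^2/4\,dz=\gamma$.

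*Step 2: jumps.* The jumps of $f$ have sizes $\ell,2\ell,\dots,(K-1)\ell$. The reverse regression $s$ has slopes in $\{0,\pm1\}$. It has $K-2$ jumps of size $\ell$, one of size $\ell+\eta$, and one of size $\eta/2$, so its total variation is at most $2$. The sums of squared jumps $\mathcal J_f,\mathcal J_s$ satisfy

$$\mathcal J_f-\mathcal J_s=\frac{(K-1)(K-2)(2K+3)}6\,\ell^2-2\ell\eta-\frac54\eta^2\ge\frac{K(1-\eta)^2}9-\eta\ge\frac K{20}.$$

Let $z\le z_0:=1/(100K)$. The jumps of each function are at least $\ell$ apart, and those of $f$ are at least $\ell$ from the endpoints. An increment of length $z$ across a jump of size $d$ is at least $d-2z$ in absolute value for $f$, and at most $d+z$ for $s$. Therefore

$$\omega_f(z)\ge z\mathcal J_f-4Kz^2,\qquad\omega_s(z)\le z\mathcal J_s+(2K+1)z^2,$$

and so $\omega_f(z)-\omega_s(z)\ge Kz/40$. For all $z$, the variation bound gives $\omega_s(z)\le2z$.

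*Step 3: proof of (i).* For $\sigma\le z_0/4$, integration against $k_\sigma$ gives

$$\mathcal D_\sigma[f]-\mathcal D_\sigma[s]\ge\frac{K\sigma^2}{40}(1-e^{-8})-2\sigma^2e^{-8}\ge\frac{K\sigma^2}{50}.$$

Here $r=f$, $\nu_r=0$ and $d_\sigma\le\sqrt{2\pi}\,\sigma$. So (1) yields $\Gamma_\sigma\le\sqrt{2\pi}\,\sigma\gamma-K\sigma^2/50$, which is negative for $\sigma\ge130\gamma/K$.

*Step 4: proof of (ii).* As $\eta\downarrow0$, $f_\eta\to f_0$ almost everywhere. Up to a finite set, $f_0$ is a bijection whose inverse first decreases and then increases. Apply (8) to this inverse. Its function $\theta$ alternates between $0$ and $1$ on intervals of length $1/K$. The integrand is positive when

$$Kb\in(1.4,1.6),\qquad Kv\in(1.9,2),\qquad Kt\in(2,2.1).$$

So the pair $(f_0(U),U)$ has $\Gamma_\sigma>0$ for every $\sigma$, and the pair $(U,f_0(U))$ has $\Gamma_\sigma<0$. By Lemma 1(a) and (b), this inequality passes to $f_\eta$ for small $\eta$. The same continuity proves the final assertion about small $\varepsilon$. ∎

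The jumps are not essential. Inserting a gap in the support of $X$ at each jump, and interpolating $f$ across it, gives a continuous mechanism with the same ranks.

## E Monotone mechanisms

*Proof of Theorem 2.* By invariance, take $f$ increasing and $h$ the identity. Let $\mathbb E'$ integrate over $N'$ only. Then $U=F(T)$ and

$$D:=V-U=\mathbb E'\big[F(T+\tau(N-N'))-F(T)\big].$$

Since $F$ is Lipschitz, $|D|\le C\tau(1+|N|)$. Here and below, constants do not depend on $\tau$ or on $\sigma\ge\beta$. Write $c=c_\sigma$. These functions are bounded in $C^2([0,1])$, uniformly in $\sigma\ge\beta$.

*Step 1: reduction to a third moment.* Put $q(z)=\sigma^4\big(k_\sigma(z)-1+z^2/(2\sigma^2)\big)$. By its power series, each derivative of $q$ is bounded on $[-1,1]$, uniformly in $\sigma\ge\beta$. Constant and quadratic terms of the kernel cancel in $\Gamma_\sigma$. Hence

$$\sigma^4\Gamma_\sigma=\mathbb E[\Psi(U,V)-\Psi(V,U)],\qquad \Psi(u,v):=\tfrac12\mathbb E\big[q(v-V)(u-U)^2+q(v-U)(u-V)^2\big],$$

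where the two mixed terms cancel on exchanging the independent copies.

Let $\Psi_0(u,v)=\int_0^1q(v-t)(u-t)^2dt$. Since both marginals are uniform,

$$\Psi-\Psi_0=-\tfrac12\mathbb E\Big[\big(q(v-V)-q(v-U)\big)\big((u-V)^2-(u-U)^2\big)\Big].$$

So the third derivatives of $\Psi-\Psi_0$ are $O(\tau^2)$.

Put $M=(U+V)/2$. Taylor expansion at $(M,M)$ gives

$$\Psi(U,V)-\Psi(V,U)=\int_U^V(\Psi_v-\Psi_u)(z,z)\,dz+\tfrac16(\Psi_{uuv}-\Psi_{uvv})(M,M)\,D^3+O(|D|^5).$$

The integral has mean zero because $U$ and $V$ have the same law. Since $q'(z)-zq''(z)=-z^3k_\sigma(z)$, the coefficient of $D^3$ computed from $\Psi_0$ is $c(M)$. Expanding $c(M)$ around $U$, we obtain

$$\sigma^4\Gamma_\sigma=\mathbb E[c(U)D^3]+\tfrac12\mathbb E[c'(U)D^4]+O(\tau^5). \tag{10}$$

*Step 2: interior terms.* Write $p_0=p(a_0)$ and $p_1=p(a_1)$. Extend $F$ from $[a_0,a_1]$ along its tangents at the endpoints, to a function $F_*$ with Lipschitz derivative. Then $F(z)=F_*(z)+p_0(a_0-z)_+-p_1(z-a_1)_+$. Using the symmetry of $N'$, we get $D=\tau Z+\tau^2\xi$, where

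$$Z=p(T)N+p_0L\Big(\frac{T-a_0}\tau+N\Big)-p_1L\Big(\frac{a_1-T}\tau-N\Big)$$

and $\tau^2\xi$ is the averaged Taylor remainder of $F_*$.

We have $|Z|\le C(1+|N|)$ and $|\xi|\le C(1+N^2)$. Almost surely, $Z\to p(T)N$ and $\xi\to p'(T)(N^2+1)/2$ as $\tau\downarrow0$. Moreover,

$$\tau^{-4}D^3=\tau^{-1}Z^3+\xi\big((D/\tau)^2+ZD/\tau+Z^2\big).$$

Dominated convergence gives

$$\tau^{-4}\mathbb E[c(U)D^3]=\tau^{-1}\mathbb E[c(U)Z^3]+\tfrac32(m_4+1)\int c(F)p^3p'+o(1). \tag{11}$$

Likewise $\tau^{-4}\mathbb E[c'(U)D^4]\to m_4\int c'(F)p^5$. Integrating by parts and using $c(1)=-c(0)$,

$$\tfrac12\tau^{-4}\mathbb E[c'(U)D^4]=-\tfrac{m_4}2c(0)(p_0^4+p_1^4)-2m_4\int c(F)p^3p'+o(1). \tag{12}$$

*Step 3: boundary terms.* Since $\mathbb EN^3=0$, we may replace $Z^3$ in (11) by $Z^3-p(T)^3N^3$. Split $[a_0,a_1]$ into two halves of length $d$.

On the left half, the last term of $Z$ is at most

$$p_1L(d/\tau-N)\le C\tau^2(1+|N|)^3$$

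in absolute value, because $(z-y)_+\le|z|^3/y^2$ for $y>0$. Dropping it costs $O(\tau)$ in (11). After the substitution $T=a_0+\tau x$, the left half contributes

$$\int_0^{d/\tau}c(F)\,p\;\mathbb E\big[(pN+p_0L(x+N))^3-p^3N^3\big]dx,$$

with $F$ and $p$ evaluated at $a_0+\tau x$. The expression inside the expectation is bounded by $C(1+|N|)^2L(x+N)$, and $\int_0^\infty L(x+N)\,dx\le1+N^2$. By dominated convergence, the contribution tends to $c(0)p_0^4I_N$. Replacing $N$ by $-N$ shows that the right half contributes $-c(1)p_1^4I_N=c(0)p_1^4I_N$ in the limit.

Substituting this, (11) and (12) into (10) gives (4). Every error in Steps 2 and 3 is at most $\|c\|_{C^1}$ times a quantity that tends to zero and does not involve $\sigma$. The convergence is therefore uniform.

*Step 4: Gaussian noise.* Now $m_4=3$, so the last term of (4) vanishes. Let $\Phi,\phi$ be the standard normal distribution function and density. Substitute $y=x+N$, and use $\mathbb E[N^2;N<y]=\Phi(y)-y\phi(y)$ and $\mathbb E[N;N<y]=-\phi(y)$. This gives

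$$I_N=\int_{\mathbb R}\big[3L\,(\Phi-y\phi)-3L^2\phi+L^3\Phi\big]dy.$$

The terms are evaluated as follows.

- $\int L\Phi=\frac12\mathbb E(N'-N)_+^2=\frac12$.
- $-\int yL\phi=-\int L'\phi=\int(1-\Phi)\phi=\frac12$.
- $\int L^2\phi=\mathbb E[(N'-N)_+(N''-N)_+]=\frac13+\frac{\sqrt3}{2\pi}$. This uses the polar-coordinate formula $\mathbb E[(Z_1)_+(Z_2)_+]=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/(2\pi)$ for standard normals with correlation $\cos\vartheta$, here with $\vartheta=\pi/3$ and both variances scaled to $2$.
- $\int L^3\Phi\ge\int_{-\infty}^0|y|^3\Phi(y)\,dy=\frac38$, since $L(y)\ge(-y)_+$ by Jensen's inequality.

Consequently,

$$I_N-\frac32\ \ge\ \frac78-\frac{3\sqrt3}{2\pi}\ >\ 0.04.$$

Since $c_\sigma(0)\ge k_\beta(1)/12$ for $\sigma\ge\beta$, equation (4) gives $\delta:=\inf_{\sigma\ge\beta}\sigma^4\Gamma_\sigma>0$ for all sufficiently small $\tau>0$. By Lemma 1(a),

$$\sigma^4|\Gamma_{n,\sigma}-\Gamma_\sigma|\le\tfrac16\sup_{0<b\le1}|G_n(b)-G(b)|/b.$$

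By Lemma 1(c), the right side is below $\delta$ except with exponentially small probability. Hence GDECI is correct on $[\beta,\infty)$. ∎

**Remark (other noise laws).** Both $I_N$ and $m_4$ scale with the fourth power of $N$, so the sign of $I_N-m_4/2$ does not depend on the variance. Let $N=\pm1$ with probability $\zeta$ each, and $N=0$ otherwise. Then

$$I_N=\zeta\int_0^1(1-x^3)\,dx+O(\zeta^2)=\tfrac34\zeta+O(\zeta^2),\qquad m_4/2=\zeta.$$

So $I_N<m_4/2$ for small $\zeta$. By dominated convergence, this remains true after adding a sufficiently small independent centred uniform variable to $N$. For this continuous noise and uniform $T$, equation (4) shows that GDECI selects the wrong direction at each fixed bandwidth once $\tau$ is small.
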